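# Learning When to Say No, Without Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Evans, Evans and McGough that value-function learning in McCall's search model converges almost surely to optimal beliefs. The setting is theirs: wage offers are bounded and i.i.d., the initial belief is arbitrary, and the gains are deterministic and square summable but not summable. Squaring the belief error shows that one series is finite, and cubing it shows that the error converges. No martingale theorem, maximal inequality, law of large numbers or crossing argument is used. The original assumption of an interior reservation wage is not needed.

JEL Classifications: C62; D83; D84

Key Words: Job search; Adaptive learning; Bounded rationality; Stochastic approximation

## 1 Introduction

In the search model of McCall (1970), a worker who knows the value $Q^*$ of a fresh wage offer knows which offers to refuse. Evans, Evans and McGough (2021) (EEM) study a worker who holds only an estimate $Q_t$ of this value and revises it as she observes offers. Their main result, Theorem 2, is that in a stationary environment with suitably decreasing gain, $Q_t\to Q^*$ almost surely. This note proves that theorem by expanding a square and a cube.

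EEM's proof has an analytic part and a probabilistic part. The first constructs the reservation wage, differentiates it using the implicit function theorem, and bounds the derivative of the expected update away from two kinks. The second, modeled on Bray and Savin (1986), applies the martingale convergence theorem. It then identifies the limit by contradiction, with the help of a lemma on infinite products.

Both parts can be shortened. The perceived value of an offer is the larger of two affine functions of the belief, so it is a contraction by inspection. Expanding the square of the error $x_t=Q_t-Q^*$ then shows that $\sum_t\gamma_{t+1}x_t^2$ has finite mean, where $\gamma_t$ is the gain. Up to a constant factor and a summable remainder, the terms of this same series bound the increments of $x_t^3$. Hence $x_t^3$ converges, because an absolutely convergent series converges. Apart from independence, the only probability needed is that a series of nonnegative random variables with summable means is almost surely finite.

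The learning rule belongs to the class introduced by Robbins and Monro (1951), and the calculation with the square is theirs. Almost sure convergence for this class goes back to Blum (1954), and contractions are treated by Jaakkola, Jordan and Singh (1994) and Tsitsiklis (1994). The standard short route today passes the calculation with the square to the theorem of Robbins and Siegmund (1971). That theorem carries the difficulty, since it rests on supermartingale convergence and a stopping argument: see Weissmann (2026, Section 4.2) for a recent exposition.

Several authors have sought other routes. Turinici (2021) gives a self-contained argument whose conclusion is convergence in mean square. Regehr and Ayoub (2021) give an elementary treatment of Q-learning that takes the almost sure Robbins–Monro theorem as an input. Karandikar, Rao and Vidyasagar (2025) work from a generalized strong law of large numbers. Neri, Pischke and Powell (2025) replace Doob's theorem with a quantitative convergence theorem for stochastic processes. The proof below needs no input of these kinds.

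The closest earlier argument that we know is in Mairal (2013, Lemmas A.5 and A.6). It too avoids martingales, and it could be used to finish the proof after the calculation with the square. Mairal exchanges sum and expectation, as we do. He then applies a deterministic lemma, also found in Alber, Iusem and Solodov (1998): if $a_t,z_t\ge0$, $\sum a_t=\infty$, $\sum a_tz_t<\infty$ and $|z_{t+1}-z_t|=O(a_t)$, then $z_t\to0$. The usual proof of this lemma is by contradiction. It extracts infinitely many crossings of a band and estimates the contribution of each to the series, as in Bertsekas and Tsitsiklis (2000). Here the lemma and its proof are replaced by one line of algebra, inequality (7) below.

The idea of cubing is borrowed from deterministic control theory. Tao (1997) uses it to show that a square-integrable function with bounded derivative vanishes at infinity; see also the proof of Lemma 6 in Farkas and Wegner (2016). Our contribution is to notice that the device carries over to the learning rule, where square summability of the gains absorbs the discretization error, and that it yields a complete proof of EEM's theorem.

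Section 2 sets out the model. Section 3 states the results and discusses the assumptions. Section 4 offers closing remarks, and Appendix A contains the proofs, which use none of EEM's results.

## 2 The Model and the Rational Worker

A worker has utility function $U$ and discount factor $\beta\in(0,1)$. She begins each period holding a wage offer $w$. If she refuses it, she consumes the benefit $b>0$ and draws a new offer from the distribution $F$ next period. If she accepts it, she consumes $w$. She then keeps the offer with probability $1-\alpha$, and otherwise draws a new one next period. We retain EEM's notation and their labels for the assumptions.

**Assumption A:**

1. $U$ is of class $C^2$, with $U'>0\ge U''$.
2. The support of $F$ is an interval $[w_{\min},w_{\max}]$ with $0<w_{\min}<w_{\max}<\infty$.
3. Distinct draws from $F$ are mutually independent.
4. $\alpha\in(0,1)$.

The rational worker's value function $V^*$ is bounded, because her payoffs are. It satisfies the Bellman equation

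$$
V^*(w)=\max\{U(b)+\beta Q^*,\;U(w)+\beta(1-\alpha)V^*(w)+\beta\alpha Q^*\},
\qquad Q^*=\int V^*\,dF. \tag{1}
$$

The number $Q^*$ is what the boundedly rational worker has to learn.

## 3 Boundedly Optimal Beliefs

Section 3.1 records the facts about perceived values that the proof uses. Section 3.2 gives the learning rule and the theorem, and Section 3.3 examines which assumptions matter.

### 3.1 Perceived values

A worker who believes that a fresh draw is worth $Q$ assigns to the offer $w$ the value $v=V(w,Q)$ that solves

$$
v=\max\{U(b)+\beta Q,\;U(w)+\beta(1-\alpha)v+\beta\alpha Q\}. \tag{2}
$$

She accepts when the second entry is the larger. Write $\phi=(1-\beta(1-\alpha))^{-1}$ and $T(Q)=\int V(w,Q)\,dF(w)$.

**Lemma 1.** ***(Contraction toward optimal values)*** *Under Assumption A, for every offer $w$ and every $Q\in\mathbb R$, equation (2) has the unique solution*

$$
V(w,Q)=\max\{U(b)+\beta Q,\;\phi U(w)+\beta\alpha\phi Q\}. \tag{3}
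$$

*Moreover,*

$$
|V(w,Q)-V^*(w)|\le\beta|Q-Q^*|
\qquad\text{and}\qquad
|T(Q)-Q^*|\le\beta|Q-Q^*|. \tag{4}
$$

### 3.2 Learning with decreasing gain

In period $t=0,1,\dots$ the worker observes $N\ge1$ new draws $\hat w_t(1),\dots,\hat w_t(N)$ from $F$. She values them using her current belief, and moves that belief toward the average:

$$
Q_{t+1}=Q_t+\gamma_{t+1}d_t,
\qquad
d_t=\frac1N\sum_{k=1}^N V(\hat w_t(k),Q_t)-Q_t. \tag{5}
$$

The gains $\gamma_{t+1}\in(0,1]$ are deterministic.

**Assumption C:** $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$.

**Theorem 1.** ***(Convergence to optimal beliefs)*** *Let Assumptions A and C hold. For every $Q_0\in\mathbb R$ and every $N\ge1$, the beliefs generated by (5) converge to $Q^*$ with probability one.*

This is Theorem 2 of EEM with one hypothesis removed. Their Assumption B, which places the optimal reservation wage strictly between $w_{\min}$ and $w_{\max}$, plays no role here.

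To see why the proof uses a cube, recall that the square yields control of the series $\sum_t\gamma_{t+1}x_t^2$. A step of order $\gamma_{t+1}$ changes $x_t^2$ by an amount of order $\gamma_{t+1}|x_t|$, which that series does not control. The same step changes $x_t^3$ by an amount of order $\gamma_{t+1}x_t^2$, which is exactly the term of the series.

### 3.3 The role of the assumptions

Items 1 and 2 of Assumption A serve only to make $V^*$ bounded and measurable. The proof therefore applies unchanged to any distribution of positive wages if $U$ is continuous and bounded above. In that case refusing every offer gives $V^*\ge U(b)/(1-\beta)$, while $V^*\le(1-\beta)^{-1}\sup U$. Thus, for gains satisfying Assumption C, the theorem covers the lognormal offers and CRRA utility ($\sigma=3.25$) of EEM's calibration without truncating the wage distribution.

The restriction $\gamma_{t+1}\le1$ is implied by EEM's specification of the learning rule, and it too can be dropped. For positive gains satisfying Assumption C, it holds from some date $t_0$ onward. By (4) and (5), $|Q_{t_0}-Q^*|$ is bounded by a constant, and the proof can be started at $t_0$ with $B$ at least that constant.

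## 4 Conclusions

EEM's convergence theorem follows from a contraction inequality and two binomial expansions. The square shows that a weighted sum of squared errors is finite, and the cube turns this into convergence of almost every path. The second step uses the boundedness of the worker's revisions, which the search model supplies automatically. We make no claim to recover the full generality of martingale methods, which this theorem does not require.

## Appendix A: Proofs of results in Section 3

**Proof of Lemma 1.** Subtracting $v$ from both sides turns (2) into

$$
0=\max\{U(b)+\beta Q-v,\;U(w)+\beta\alpha Q-v/\phi\}.
$$

Whether a maximum equals zero depends only on the signs of its entries, so we may multiply the second entry by $\phi>0$. Adding $v$ back shows that (2) holds exactly when $v$ is given by (3). In particular, (1) says that $V^*(w)=V(w,Q^*)$.

Since $1/\phi=\alpha+(1-\alpha)(1-\beta)>\alpha$, both entries in (3) are affine in $Q$ with slope in $(0,\beta]$. Their maximum is therefore $\beta$-Lipschitz in $Q$. This gives the first inequality in (4), and integrating against $F$ gives the second. ■

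**Proof of Theorem 1.** Put $x_t=Q_t-Q^*$, so that $x_{t+1}=x_t+\gamma_{t+1}d_t$.

*The bound.* Choose a constant $B\ge|x_0|$ such that $|V^*(w)-Q^*|\le(1-\beta)B$ for every offer $w$. If $|x_t|\le B$, then (4) gives

$$
|V(w,Q_t)-Q^*|\le\beta B+(1-\beta)B=B
$$

for every offer $w$. Since $Q_{t+1}$ is a convex combination of $Q_t$ and such values $V(w,Q_t)$, it follows that $|x_{t+1}|\le B$. By induction, $|x_t|\le B$ and $|d_t|\le2B$ for all $t$.

*The square.* The draws in period $t$ are independent of $Q_t$, so by (4)

$$
E[x_td_t]=E[x_t(T(Q_t)-Q^*)]-E[x_t^2]\le-(1-\beta)E[x_t^2].
$$

Expanding $x_{t+1}^2$ and taking expectations therefore gives

$$
2(1-\beta)\gamma_{t+1}E[x_t^2]\le E[x_t^2]-E[x_{t+1}^2]+4B^2\gamma_{t+1}^2.
$$

The partial sums of the right side are at most $B^2+4B^2\sum_t\gamma_{t+1}^2<\infty$. Hence the nonnegative series

$$
S=\sum_{t\ge0}\gamma_{t+1}x_t^2 \tag{6}
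$$

has finite mean, and so is finite almost surely.

*The cube.* Fix a path on which $S<\infty$. Expanding $x_{t+1}^3$ gives

$$
|x_{t+1}^3-x_t^3|
=\left|3\gamma_{t+1}x_t^2d_t+\gamma_{t+1}^2d_t^2(3x_t+\gamma_{t+1}d_t)\right|
\le 6B\,\gamma_{t+1}x_t^2+20B^3\gamma_{t+1}^2. \tag{7}
$$

The right side is summable, so $x_t^3$ converges, and hence so does its real cube root $x_t$. Since $S<\infty$ and $\sum_t\gamma_t=\infty$, the limit is zero. ■

## References

[1] Alber, Ya.I., Iusem, A.N. and Solodov, M.V. (1998), On the projected subgradient method for nonsmooth convex optimization in a Hilbert space, Mathematical Programming 81, 23-35.

[2] Bertsekas, D.P. and Tsitsiklis, J.N. (2000), Gradient convergence in gradient methods with errors, SIAM Journal on Optimization 10, 627-642.

[3] Blum, J.R. (1954), Approximation methods which converge with probability one, Annals of Mathematical Statistics 25, 382-386.

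[4] Bray, M.M. and Savin, N.E. (1986), Rational expectations equilibria, learning, and model specification, Econometrica 54, 1129-1160.

[5] Evans, D., Evans, G.W. and McGough, B. (2021), Learning when to say no, Journal of Economic Theory 194, 105240. Numbering follows the version of March 1, 2021.

[6] Farkas, B. and Wegner, S.-A. (2016), Variations on Barbălat's lemma, American Mathematical Monthly 123, 825-830.

[7] Jaakkola, T., Jordan, M.I. and Singh, S.P. (1994), On the convergence of stochastic iterative dynamic programming algorithms, Neural Computation 6, 1185-1201.

[8] Karandikar, R.L., Rao, B.V. and Vidyasagar, M. (2025), Revisiting stochastic approximation and stochastic gradient descent, arXiv:2505.11343.

[9] Mairal, J. (2013), Stochastic majorization-minimization algorithms for large-scale optimization, Advances in Neural Information Processing Systems 26; arXiv:1306.4650.

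[10] McCall, J.J. (1970), Economics of information and job search, Quarterly Journal of Economics 84, 113-126.

[11] Neri, M., Pischke, N. and Powell, T. (2025), An abstract effective convergence theorem for stochastic processes, with applications to stochastic approximation, arXiv:2504.12922.

[12] Regehr, M.T. and Ayoub, A. (2021), An elementary proof that Q-learning converges almost surely, arXiv:2108.02827.

[13] Robbins, H. and Monro, S. (1951), A stochastic approximation method, Annals of Mathematical Statistics 22, 400-407.

[14] Robbins, H. and Siegmund, D. (1971), A convergence theorem for non negative almost supermartingales and some applications, in Optimizing Methods in Statistics, ed. Rustagi, J.S., Academic Press, New York, 233-257.

[15] Tao, G. (1997), A simple alternative to the Barbălat lemma, IEEE Transactions on Automatic Control 42, 698.

[16] Tsitsiklis, J.N. (1994), Asynchronous stochastic approximation and Q-learning, Machine Learning 16, 185-202.

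[17] Turinici, G. (2021), The convergence of the stochastic gradient descent (SGD): a self-contained proof, arXiv:2103.14350.

[18] Weissmann, S. (2026), Introduction to stochastic gradient methods, arXiv:2606.03953.
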